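\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\mupp}{$\mu$P$^2$}

\title{When \mupp{} Transfers: A Sharp Batch Size Threshold\\ for Sharpness Aware Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

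\begin{document}
\maketitle

\begin{abstract}
The Maximal Update and Perturbation Parameterization (\mupp{}) is designed so that the learning rate and perturbation radius of Sharpness Aware Minimization (SAM) can be tuned on a narrow network and reused on a wide one. We determine when this can be guaranteed. We consider tanh networks of any depth, trained on the squared loss for a fixed number of steps, with batch size $m$ and $k\ge2$ tuned hyperparameters. If $m>k$, transfer holds for almost all labels. If $m\le k$, it fails on an open set of labels: the tuned hyperparameters converge at rate $n^{-1/2}$ in the width $n$, yet reusing them costs a constant in validation loss. For $2\le m\le k$, no choice made without seeing the initialization of a width-$n$ network achieves regret of smaller order than $n^{-1/(2(k-m)+3)}$ on these labels. Tuning subject to a floor on the training residuals attains this rate for almost all labels. The cause is SAM's gradient normalization, and the same threshold and exponent hold under global perturbation scaling.
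\end{abstract}

\section{Introduction}

Sharpness Aware Minimization (SAM) \citep{foret} evaluates each gradient at weights that have been moved a fixed distance $\rho$ uphill. This radius has to be tuned together with the learning rate $\eta$, and one would like to do so on a small model.

Consider a multilayer perceptron (MLP) of width $n$ with $L\ge1$ hidden layers,
\[
h^1=W^1\xi,\qquad x^l=\tanh(h^l),\qquad h^{l+1}=W^{l+1}x^l,\qquad f(\xi)=W^{L+1}x^L\in\R .
\]
The Maximal Update Parameterization ($\mu$P) \citep{tp4} draws input, hidden and output weights as independent centered Gaussians of variance $1$, $n^{-1}$ and $n^{-2}$. It multiplies their learning rates by $\gamma_1=n$, $\gamma_l=1$ and $\gamma_{L+1}=n^{-1}$. With layerwise factors $p_l,q_l$, a SAM step on the batch loss $\calL_t$ is
\begin{equation}\tag{SAM}\label{eq:sam}
W^l\leftarrow W^l-\eta_t\gamma_l\nabla_l\calL_t(W+\varepsilon),\qquad
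\varepsilon^l=\rho_t\,\frac{q_l\gamma_l\nabla_l\calL_t(W)}{\big(\sum_{l'}p_{l'}\gamma_{l'}\|\nabla_{l'}\calL_t(W)\|_F^2\big)^{1/2}} .
\end{equation}

\citet{haas} classified the infinite-width behaviour of such rules. They showed that a single global radius effectively perturbs only the last layer, and they derived the scaling \mupp{}, which effectively perturbs every layer. They postulated that this property is what allows $(\eta,\rho)$ to transfer across widths, and they supported the postulate with experiments. Their theorems concern the orders of magnitude of updates and perturbations. We ask how far those theorems can be strengthened towards a guarantee of transfer.

\textbf{Contributions.} Let $m$ be the batch size and $k$ the number of tuned hyperparameters.
\begin{enumerate}
\item We prove that \mupp{} transfers for almost all labels when $m>k$ (Theorem~\ref{thm:transfer}). To our knowledge this is the first proof of hyperparameter transfer for SAM.
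\item We show that this threshold is exact. For all $k\ge2$ and $m\le k$ there is an open set of labels on which the optimum of the narrow network has constant regret in the wide one (Theorem~\ref{thm:lower}). This includes tuning only $(\eta,\rho)$ at batch size one, the setting of the theorems in \citep{haas}, and five steps suffice there.
\item We prove a regret lower bound for every tuning rule and give a simple rule that matches it (Theorems~\ref{thm:lower} and~\ref{thm:floor}). For $m\ge2$ the optimal exponent tends to zero as more hyperparameters are tuned (Table~\ref{tab:summary}).
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & Reusing the exact optimum & Best tuning rule\\
\midrule
$m>k$ & $O(n^{-1/2})$ & $O(n^{-1/2})$\\
$2\le m\le k$ & $\Theta(1)$ & $\Theta(n^{-1/(2(k-m)+3)})$\\
$m=1$ & $\Theta(1)$ & $\Theta(n^{-1/2})$\\
\bottomrule
\end{tabular}
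\caption{\textbf{(Regret of transfer)} Worst-case order in probability for $k\ge2$, ignoring null sets of labels, when moving from width $n$ to a fixed multiple of $n$.}
\label{tab:summary}
\end{table}

\section{Background and related work}

\textbf{Hyperparameter transfer.} Transfer under $\mu$P was proposed by \citet{tp5}. \citet{hayou} proved that the optimal learning rate of gradient descent converges in deep linear networks. \citet{ghosh} related the convergence of optimal hyperparameters to the loss incurred by reusing them, assuming a locally strongly convex limit. The closest result is due to \citet{wen}. For gradient descent in polynomial networks at a fixed horizon, they show that the optimal loss and learning rate converge at rate $n^{-1/2}$. They also observe that fast transfer is automatic at a fixed horizon whenever the limit is nondegenerate. In our examples the optimal hyperparameters converge at the same rate, but they converge to a discontinuity of the limiting loss, and this persists under small changes of the labels.

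\textbf{Sharpness Aware Minimization.} Gradient normalization makes SAM oscillate around minima \citep{bartlett} and drift along them \citep{dai}. Small perturbation batches tend to improve generalization \citep{foret,andriushchenko}. These works do not study how the normalization interacts with finite-width fluctuations.

\textbf{Tensor Programs and other tools.} We use the Master Theorem \citep{tp3} in its $L^p$ form \citep{golikov,tp4b}. Quantitative versions appear in \citep{tp4b,agazzi,backward,wen}, and we claim no novelty for the rate $n^{-1/2}$ itself. We need it uniformly in the hyperparameters and with derivatives, so we include a proof based on the interpolation of \citet{guerra}. Our genericity argument combines polar coordinates with Sard's theorem \citep{gp}. Bounding fluctuations from below by a small change of measure follows \citet{chatterjee}.

\section{Gradient normalization amplifies finite-width noise}\label{sec:mechanism}

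\textbf{Assumptions.} Training lasts a fixed number $T$ of steps. Step $t$ uses a batch $X_t$ of $m$ linearly independent inputs, labels $y_t\in\R^m$, and the loss $\calL_t=\frac12|f(X_t)-y_t|^2$. We write the residual before step $t$ in polar form,
\[
y_t-f(X_t)=s_tu_t,\qquad s_t\ge0,\quad u_t\in S^{m-1}.
\]
The perturbation in \eqref{eq:sam} depends on the residual only through $u_t$. If $s_t=0$ we take $u_t=e_1$, the first basis vector. Any other unit vector would give the same results. If the denominator vanishes even for the unit residual $u_t$, we set $\varepsilon=0$; this will have vanishing probability.

Each of the factors $p_l,q_l\ge0$ is either equal to $1$ or $O(n^{-1/2})$, and at least one $p_l$ and one $q_l$ equal $1$. Listing input, hidden and output layers, this covers the following scalings from \citep{haas}:
\begin{itemize}
\item \mupp{}, where $q=(1,1,1)$ and $p=(1,n^{-1},n^{-2})$;
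\item \mupp{} with balanced denominator, where $p=q=(1,1,1)$;
\item the global radius $\rho n^{-1/2}$, where $p=q=(n^{-2},n^{-1},1)$.
\end{itemize}
Every result below holds for each such scaling and each depth $L$.

The hyperparameters $\nu$ range over a compact box $H\subset\R^k$, and the schedules $\eta_t(\nu),\rho_t(\nu)$ are smooth functions on $\R^k$. A finite validation set with positive weights $w_i$ defines the loss $R_n(\nu)=\frac12\sum_iw_i(f(\xi_i')-z_i)^2$ of the trained network. A \emph{proxy} of width $n$ and a \emph{target} of width $N\ge n$ see the same data and are initialized independently.

\begin{definition}[\textbf{Regret}]
The regret of $\nu$ at width $N$ is $\Reg_N(\nu)=R_N(\nu)-\inf_HR_N$.
\end{definition}

If a residual vanishes in the infinite-width limit, its direction at finite width is determined by noise. This already rules out a guarantee for \emph{all} labels.

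\begin{proposition}[\textbf{Exceptional labels exist at every batch size}]\label{prop:zero}
For every $m$ there are a one-step problem with $y_1=0$ and $\nu=(\eta,\rho)$, and a constant $c>0$, such that the following holds for large $N$. Every random $\hat\nu\in H$ independent of the target's initialization satisfies $\Prob(\Reg_N(\hat\nu)\ge c)\ge c$.
\end{proposition}

A small change of the labels removes this example. It does not remove the problem, because \emph{tuning itself can drive residuals to zero}. We explain this informally before stating the theorems.

\textbf{Why tuning seeks zero residuals.} For small labels and radius, one step acts on the batch outputs approximately as
\begin{equation}\label{eq:linear}
f\mapsto f+a(s+b)u,\qquad a\propto\eta,\quad b\propto\rho .
\end{equation}
The term $abu$ survives as $s\to0$. Near a zero of the residual, a tiny change of $\nu$ can point this term in whichever direction lowers the validation loss. Reaching the zero requires solving $m$ equations, which is robustly possible when $k\ge m$. The direction $u$ then supplies $m-1$ new free variables, so each further zero costs only one more hyperparameter. The optimum can therefore pass through
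\[
J=k-m+1
\]
zero residuals. Keeping a distance $\delta$ from them costs order $\delta$ in loss. For $m\ge2$, each of them amplifies the finite-width noise by $1/\delta$. The regret is then about $\delta+(n^{-1/2}\delta^{-J})^2$, whose minimum has order $n^{-1/(2J+1)}$.

\section{Hyperparameter transfer for SAM in wide networks}

\subsection{Characterization of transfer by the batch size}

\begin{theorem}[\textbf{Transfer above the threshold}]\label{thm:transfer}
Let $m>k$, and fix the training inputs, the box and the schedules. For Lebesgue-almost every $y\in\R^{mT}$ and every validation set, there is a smooth deterministic function $R_\infty$ with
\[
\sup_H|R_n-R_\infty|=\OP(n^{-1/2}).
\]
Consequently, minimizers $\hat\nu_n$ of $R_n$ approach the set of minimizers of $R_\infty$ in probability, and $\Reg_N(\hat\nu_n)=\OP(n^{-1/2})$ uniformly in $N\ge n$.
\end{theorem}

For $m\le k$, define
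\[
\alpha=\frac{1}{2(k-m)+3}\quad\text{if }m\ge2,\qquad\qquad \alpha=\frac12\quad\text{if }m=1.
\]
In the next theorem, $\nu$ consists of one radius and the learning rates of $k-1$ consecutive phases of training. For $k=2$ it is simply $(\eta,\rho)$.

\begin{theorem}[\textbf{Failure and lower bound at or below the threshold}]\label{thm:lower}
Let $k\ge2$, $1\le m\le k$ and $\beta>0$. There are inputs for $T=2k+1$ steps, validation inputs and weights, a box $H$, a constant $c>0$, and a nonempty open set of training and validation labels on which the following holds. Let $H_n=\{\nu:\Reg_n(\nu)\le\epsilon_n\}$ for any tolerance $0<\epsilon_n=o(n^{-1/2})$.
\begin{enumerate}[(a)]
\item \textbf{(The optimum converges)} There is a deterministic interior point $\nu_\infty$ of $H$ with $\sup_{\nu\in H_n}|\nu-\nu_\infty|=\OP(n^{-1/2})$.
\item \textbf{(It does not transfer)} For all large $n$ and all $N\ge n$,
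\[
\Prob\big(\Reg_N(\nu)\ge c\ \text{ for every }\nu\in H_n\big)\ge1-\beta .
\]
\item \textbf{(No rule beats the exponent $\alpha$)} For all large $N$ and every random $\hat\nu\in H$ independent of the target's initialization,
\[
\Prob\big(\Reg_N(\hat\nu)\ge cN^{-\alpha}\big)\ge1-\beta .
\]
\end{enumerate}
\end{theorem}

Part (c) covers rules that average over arbitrarily many seeds, extrapolate from several widths, or know the infinite-width limit exactly.

Theorem~\ref{thm:lower} applies to \mupp{}, and Theorem~\ref{thm:transfer} applies to the global radius. At a fixed horizon, effective perturbations in all layers are therefore neither sufficient nor necessary for the regret of transfer to vanish. This is compatible with the scaling classification of \citep{haas}, and it does not address which scaling reaches the lower loss.

\subsection{Tuning with a residual floor is optimal}

The rule that attains the lower bound only needs the training losses $s_t^2/2$ of the proxy.

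\begin{definition}[\textbf{Tuning with a residual floor}]
Tuning with floor $\delta>0$ minimizes $R_n(\nu)$ over those $\nu\in H$ for which the proxy has $s_t\ge\delta$ at every step.
\end{definition}

\begin{theorem}[\textbf{Matching upper bound}]\label{thm:floor}
Let $m\le k$, and fix the training inputs, the box and the schedules. For almost every $y$, every validation set and every $\beta>0$, there are constants $C_0,C$ with the following property. If $\hat\nu_n$ is tuned with floor $C_0n^{-\alpha}$, then for all large $n$ and all $N\ge n$,
\[
\Prob\big(\Reg_N(\hat\nu_n)\le Cn^{-\alpha}\big)\ge1-\beta .
\]
For $m\ge2$ one can take $C_0=1$.
\end{theorem}

The two bounds match whenever $N/n$ is bounded. Hence no tuning rule satisfies Theorem~\ref{thm:floor} with a larger exponent. All proofs are in Appendices~\ref{app:limit}--\ref{app:lower}.

\subsection{Generalizations to other SAM variants}

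\textbf{Micro-batches.} Suppose each update sums the SAM gradients of a fixed number of separately perturbed micro-batches of size $m$. The three theorems hold with this $m$, whatever the total batch size. In the proofs, let $t$ index micro-batches; each residual still depends only on earlier ones. In the construction, pad each update with micro-batches of fresh orthonormal inputs and nonzero labels, listed first. These are nonsingular and decoupled in the linear system of Appendix~\ref{app:lower}.

\textbf{SAM without normalization.} For $\varepsilon^l=\rho_t\gamma_l\nabla_l\calL_t$, training involves no division. The induction in Proposition~\ref{prop:limit} then applies directly to $R_n$. It gives the conclusion of Theorem~\ref{thm:transfer} for all labels and all $m$ and $k$. The threshold is thus due to the normalization.

\section{Future work}

Our lower bounds use constructed labels and fine tuning. They show which guarantees are possible, but not how often natural data place the optimum at a zero residual. When the perturbation batch is large and few hyperparameters are tuned, the relevant result is Theorem~\ref{thm:transfer}. Its constants depend on the horizon and on the smallest residual, and it would be useful to control them when $T$ grows with the width. Cross-entropy with label smoothing also has residuals that can vanish, and we have not treated it. Finally, our lower bound is in terms of the target width. For $N\gg n$, a lower bound in terms of $n$ would need a model of what the tuner is allowed to know.

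\appendix

\section{Tensor program formulation and the infinite-width limit}\label{app:limit}

Throughout the appendices, $c,C>0$ denote constants that do not depend on the widths and may change from line to line.

\subsection{Programs with parameters}

A \emph{program} starts from finitely many independent standard Gaussian vectors in $\R^n$ and matrices with independent $\mathcal N(0,1/n)$ entries. Each of its finitely many lines either multiplies an earlier vector by a matrix or its transpose, or applies a function $\psi(\cdot\,;\theta)$ coordinatewise to earlier vectors. The parameter $\theta$ is deterministic and finite-dimensional. The function $\psi$ and all its derivatives, in all arguments, are polynomially bounded. An \emph{average} is $G_n(\theta)=n^{-1}\sum_iz_i$ for a program vector $z$.

\textbf{Master Theorem} \citep{tp3,golikov,tp4b}. If $\theta_n\to\theta$, then $G_n(\theta_n)\to G(\theta)=\E Z^z$ in $L^p$ for all $p<\infty$. The variables $Z$ are defined recursively.
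\begin{itemize}
\item Initial vectors give standard Gaussians, and coordinatewise functions act directly on the $Z$'s.
\item For a matrix or transposed matrix $A$, we have $Z^{Ax}=\hat Z^{Ax}+\dot Z^{Ax}$. The family $(\hat Z^{Ax})_x$ is centered Gaussian with covariances $\E Z^xZ^{x'}$. The families of different $A$, counting $A$ and $A^\top$ as different, are independent of each other and of the initial vectors.
\item $\dot Z^{Ax}$ is a deterministic linear combination of those $Z^v$ for which $A^\top v$ was computed earlier.
\end{itemize}

\begin{lemma}[\textbf{Uniform rate}]\label{lem:rate}
$G$ is smooth, and $\|G_n-G\|_{C^r(K)}=\OP(n^{-1/2})$ for every $r$ and every compact $K$.
\end{lemma}

\begin{proof}
By the Master Theorem and compactness, every average is bounded in $L^2$ uniformly in $n$ and $\theta\in K$. Put $S=\sum_iz_i$. Add a source vector $\omega^a$, evaluated at zero, to the result of the $a$-th matrix product. By the chain rule, the following are vectors of a longer program: $\partial_\theta z$, the gradients of $S$ with respect to initial vectors and sources, and $(\partial z/\partial\omega^a)v$ for any program vector $v$.

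\emph{Variance.} The gradient of $S$ with respect to an initial vector has expected squared norm $O(n)$. Its gradient with respect to a matrix is a finite sum of outer products of program vectors, and has expected squared norm $O(n^2)$. Matrix entries have variance $1/n$, so the Gaussian Poincar\'e inequality gives $\operatorname{Var}S=O(n)$.

\emph{Mean.} Run the program in dimension $2n$. Let $\sigma_i=1$ on the first $n$ coordinates and $\sigma_i=-1$ on the others. Give the matrix entries variance $(1+\lambda\sigma_i\sigma_j)/(2n)$, where $\lambda\in[0,1]$. Written in blocks, this is a program of width $n$ with the extra parameters $\sqrt{(1\pm\lambda)/2}$, so the bounds above hold uniformly in $\lambda$. The quantity $\E S/(2n)$ equals $\E G_{2n}$ at $\lambda=0$ and $\E G_n$ at $\lambda=1$. By Gaussian integration by parts, its derivative in $\lambda$ is
\begin{equation}\label{eq:interp}
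\frac1{8n^2}\sum_A\sum_{i,j}\sigma_i\sigma_j\,\E\,\partial^2_{A_{ij}}S .
\end{equation}
Let $a,b$ range over the products involving $A$, and let $x^a$ be the input of product $a$. Put $(i_a,o_a)=(j,i)$ if that product uses $A$, and $(i_a,o_a)=(i,j)$ if it uses $A^\top$. Write $\partial_a=\partial/\partial\omega^a_{o_a}$. On entries of the program's vectors, $\partial_{A_{ij}}=\sum_ax^a_{i_a}\partial_a$ for all values of the sources. Since $\partial_{A_{ij}}$ commutes with $\partial_a$,
\[
\partial^2_{A_{ij}}S=\sum_{a,b}\Big(2x^b_{i_b}\,(\partial_bx^a_{i_a})\,\partial_aS+x^a_{i_a}x^b_{i_b}\,\partial_a\partial_bS\Big).
\]
Up to exchanging $i$ and $j$, each term has the form $v_iQ_{ij}v'_j$ or $v_iv'_iQ_{jj}$. Here $v,v'$ are program vectors and $Q$ is the Jacobian of a program vector with respect to a source. View $\sigma$ as a diagonal matrix.

A term of the first form sums to $(\sigma v)^\top Q(\sigma v')$, which has expectation $O(n)$. A term of the second form sums to $(v^\top\sigma v')\operatorname{tr}(\sigma Q)$. Exchanging the two blocks shows that the first factor has mean zero, so it is $O(n^{1/2})$ in $L^2$ by the variance bound. The second factor equals $\E_g[(\sigma g)^\top Qg]$ for a fresh Gaussian vector $g$, so it is $O(n)$ in $L^2$. Hence \eqref{eq:interp} is $O(n^{-1/2})$. Summing over the widths $n,2n,4n,\dots$ gives $|\E G_n-G|=O(n^{-1/2})$ uniformly on $K$.

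\emph{Derivatives.} Every $\theta$-derivative of $G_n$ is again an average, so both bounds apply to it. In particular all derivatives of $\E G_n$ converge locally uniformly. Thus $G$ is smooth and its derivatives are the limits of those of $G_n$. Integrating the mean squared errors over a ball and applying the Sobolev embedding theorem gives $\E\|G_n-G\|_{C^r(K)}^2=O(1/n)$.
\end{proof}

\subsection{Training with prescribed residuals}

We remove the singularity in \eqref{eq:sam} by treating the residuals as free variables. For $\pi=(\nu,s,u)\in\R^k\times\R^T\times(S^{m-1})^T$, define step $t$ by
\begin{gather*}
g^l=\nabla_l\langle u_t,f_W(X_t)\rangle,\qquad D_t=\sum_lp_l\gamma_l\|g^l\|_F^2,\qquad \varepsilon^l=-\rho_tq_l\gamma_lg^l/\sqrt{D_t},\\
W^l\leftarrow W^l+\eta_t\gamma_l\sum_{i=1}^m\big(s_tu_t+f_W(X_t)-f_{W+\varepsilon}(X_t)\big)_i\,\nabla_lf_{W+\varepsilon}(\xi_{t,i}).
\end{gather*}
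This recursion uses no labels. It agrees with \eqref{eq:sam} when $s_tu_t$ is the true residual. For the lower bound we also shift the initial output weights by $\zeta\,x^L(\xi_\star)^\top/n$, where $\zeta\in\R$ and $x^L(\xi_\star)$ is the initial activation of a fixed input. Unless stated otherwise, $\zeta=0$.

Let $F_{n,t}(\zeta,\pi)\in\R^m$ be the output on $X_t$ just before step $t$, and let $V_n(\zeta,\pi)$ be the final validation loss. The map $F_n$ is \emph{triangular}: $F_{n,t}$ does not depend on $(s_{t'},u_{t'})$ for $t'\ge t$.

\begin{proposition}[\textbf{Smooth limit}]\label{prop:limit}
On every compact set of $(\zeta,\pi)$, all $D_t$ are positive with probability tending to one. The output at any fixed time and input converges in $C^2$, at rate $\OP(n^{-1/2})$, to a smooth deterministic function. In particular $(F_n,V_n)$ converges at this rate to a smooth limit $(F,V)$.
\end{proposition}

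\begin{proof}
Write $dh^l=n\nabla_{h^l}f$ and $dx^l=n\nabla_{x^l}f$. In every forward or backward pass, the weights differ from their Gaussian initial values by a linear combination of earlier terms. These terms are $dh^1\xi^\top$ in the input layer, $dh^l(x^{l-1})^\top/n$ in hidden layers, and $(x^L)^\top/n$ in the output layer. The coefficients are polynomials in $\eta_t,\rho_t,s,u,\zeta,q_l$, in earlier normalized inner products, and in the $D_t^{-1/2}$.

List these inner products and the $D_t^{-1/2}$ in the order in which they are computed. If earlier scalars are treated as free parameters, each inner product is an average of a program. Lemma~\ref{lem:rate} is uniform in the parameters, so we may substitute the random earlier scalars into it. Since $p_l,q_l$ converge at rate $n^{-1/2}$, the claim follows by induction and the chain rule, provided that the limit of each $D_t$ is positive.

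The limit of $\gamma_l\|g^l\|_F^2$ is $u_t^\top K^lu_t$, where
\[
K^l=\Pi^l\odot\Sigma^{l-1}\quad(l\le L),\qquad K^{L+1}=\Sigma^L .
\]
Here $\Pi^l$ and $\Sigma^l$ are the second moment matrices of $Z^{dh^l}$ and $Z^{x^l}$ over the current batch, and $\Sigma^0\succ0$ is the Gram matrix of its inputs. The Hadamard product of a positive definite matrix with a positive semidefinite matrix of positive diagonal is positive definite. It therefore suffices to show that $\Pi^l$ has positive diagonal and that $\Sigma^l\succ0$.

Fix a layer $l$. By the Master Theorem, in every pass
\begin{align*}
Z^{h^l}&=\mathsf G+\text{a linear combination of earlier }Z^{dh^l},\\
Z^{dx^l}&=\mathsf G'+\text{a linear combination of earlier }Z^{x^l},
\end{align*}
and $Z^{dh^l}=Z^{dx^l}\tanh'(Z^{h^l})$. The collection of all the $\mathsf G$ and that of all the $\mathsf G'$ are independent centered Gaussian vectors. All variables of the layer are continuous functions of them.

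Activations are bounded, so $Z^{dx^l}-\mathsf G'$ is bounded. The variance of $\mathsf G'$ is $1$ for $l=L$ and $\E(Z^{dh^{l+1}})^2$ for $l<L$. When it is positive, $Z^{dx^l}$ is unbounded, and $\tanh'>0$ gives $\E(Z^{dh^l})^2>0$. Downward induction on $l$ shows that $\Pi^l$ has positive diagonal.

Now assume $\Sigma^{l-1}\succ0$, and suppose that $\sum_iv_i\tanh Z^{h^l(\xi_{t,i})}=0$ almost surely. By continuity this holds on the whole support of the Gaussian vectors, in particular where all $\mathsf G'$ vanish. There every $Z^{dh^l}$ is bounded, and hence so is every $Z^{h^l}-\mathsf G$. The $m$ variables $\mathsf G$ of the current batch have covariance $\Sigma^{l-1}$, so they take all values in $\R^m$. Sending the $i$-th to infinity with the sign of $v_i$ gives $\sum_i|v_i|=0$. Thus $\Sigma^l\succ0$.
\end{proof}

\textbf{Solution sets.} Put
\[
\calP=H\times[0,\infty)^T\times(S^{m-1})^T,\qquad Y_t=F_t+s_tu_t,\qquad M=\{\pi\in\calP:Y(\pi)=y\},
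\]
and define $Y_n,M_n$ from $F_n$ in the same way. Solving $s_tu_t=y_t-F_{n,t}$ successively gives the \emph{run} $\pi_n(\nu)\in M_n$, and $R_n(\nu)=V_n(\pi_n(\nu))$. Every point of $M_n$ with all $s_t>0$ is a run.

Triangularity bounds $s_1,s_2,\dots$ successively. Hence there is a compact set $\calK$ that contains a fixed neighborhood of the solution set of every triangular map within distance $1$ of $F$ on $\calK$, for all $|\zeta|\le1$ and all labels within distance $1$ of $y$. Distances between functions are measured on such a set.

\section{Proofs of Theorems~\ref{thm:transfer} and~\ref{thm:floor}}\label{app:upper}

The set $\calP$ is a finite union of open faces. A face is specified by an open face of $H$ and by the set $I=\{t:s_t=0\}$ of \emph{singular} steps. By Sard's theorem, almost every $y$ is a regular value of the restriction of $Y$ to every face. Fix such a $y$. This choice does not involve the validation set.

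\begin{lemma}[\textbf{Number of singular steps}]\label{lem:count}
At every point of $M$, either $I$ is empty or $|I|\le k-m+1$.
\end{lemma}

\begin{proof}
Let $t=\max I$. On the face, $(Y_1,\dots,Y_t)$ depends on at most $k$ hyperparameters, on $m$ variables for each earlier nonsingular step, and on $m-1$ variables for each earlier singular step. It does not depend on $u_t$. Its derivative has rank $mt$, so $k+m(t-1)-(|I|-1)\ge mt$.
\end{proof}

Let $e$ be the larger of the $C^1$ distances of $(F_n,V_n)$ and $(F_N,V_N)$ from $(F,V)$. By Proposition~\ref{prop:limit}, there is a $B$ such that $e\le Bn^{-1/2}$ with probability at least $1-\beta$, for large $n$ and any $N\ge n$. We work on this event.

Let $(s,u)$ and $(s',u')$ be the runs at the same $\nu$ of any two of $F_n,F_N,F$. Put $E_t=e+\sum_{t'\le t}(|s_{t'}-s'_{t'}|+|u_{t'}-u'_{t'}|)$. Triangularity gives $|s_tu_t-s_t'u_t'|\le CE_{t-1}$, and therefore
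\begin{equation}\label{eq:recursion}
|s_t-s_t'|\le CE_{t-1},\qquad s_t\,|u_t-u_t'|\le2CE_{t-1}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
For $m>k$, Lemma~\ref{lem:count} and compactness give $s_t\ge c$ on $M$ for all $t$. The run $\pi(\nu)$ of $F$ is therefore smooth, and so is $R_\infty(\nu)=V(\pi(\nu))$. Applying \eqref{eq:recursion} to $\pi(\nu)$ and $\pi_n(\nu)$ gives $E_T\le Ce$ uniformly in $\nu$. Hence $\sup_H|R_n-R_\infty|\le Ce$, and likewise for $R_N$. The statements about minimizers follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
Put $\delta=C_0n^{-\alpha}$, $J=k-m+1$ and $V^*=\min_MV$.

\emph{Charts.} At a point of $M$, let $\bb$ list the coordinates that define its face. These are the $s_t$ with $t\in I$ and the signed distances to the facets of $H$ that contain $\nu$. Regularity of $y$ says that $(Y,\bb)$ is a submersion there. Complete it to a chart $(Y,\bb,\bv)$ onto a small cube, in which $\calP=\{\bb\ge0\}$ and $s_t\ge c$ for $t\notin I$. Cover $M$ by the half-size cubes of finitely many such charts. For small $e$ they also cover $M_n$ and $M_N$.

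In a chart, let $g(\bb,\bv)$ be the value of $V-V^*$ at $(y,\bb,\bv)$. Then $g\ge0$ for $\bb\ge0$. On $M_n$ we have $Y=y+O(e)$, so
\begin{equation}\label{eq:chart}
V_n=V^*+g(\bb,\bv)+O(e)\quad\text{on }M_n,
\end{equation}
and likewise on $M_N$. In particular $\inf_HR_N\ge V^*-Ce$.

\emph{The proxy.} Take a chart centered at a minimizer of $V$ on $M$. By the inverse function theorem, $M_n$ contains a point with $s_t=\delta$ for $t\in I$ and with all other coordinates in $(\bb,\bv)$ as at the center. This point is a run that respects the floor. The runs that respect the floor form a compact set, so $\hat\nu_n$ exists. By \eqref{eq:chart}, the coordinates of $\pi=\pi_n(\hat\nu_n)$ in any of our charts containing it satisfy
\[
g(\bb,\bv)\le C(\delta+e)\le C\delta .
\]

\emph{The target.} Fix a chart whose half-size cube contains $\pi$, and let $\pi'=\pi_N(\hat\nu_n)$. If $m=1$ and $C_0$ is large compared with $B$, then \eqref{eq:recursion} inductively gives $|u_t-u_t'|<2$, that is, $u_t=u_t'$. Hence $E_T\le Ce$, and the regret is at most $C\delta$.

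Let $m\ge2$. By \eqref{eq:recursion}, $E_t$ grows by a factor of at most $C/\delta$ at steps in $I$, and by at most $C$ at other steps. Since $|I|\le J$ and $e\le C\delta^{J+1/2}$, the point $\pi'$ lies in the same chart. Its coordinates satisfy
\[
|\bv-\bv'|\le Ce\delta^{-J}\le C\delta^{1/2},\qquad |\bb-\bb'|\le Ce\delta^{-(J-1)}\le C\delta .
\]
The second bound holds because both runs have the same $\nu$, and each step in $I$ is preceded by at most $J-1$ others in $I$.

The function $g(\bb,\cdot)$ is smooth and nonnegative on the full cube. Taylor's theorem therefore gives $|\nabla_\bv g|\le C\sqrt g$ on the half-size cube. Consequently
\[
g(\bb',\bv')\le g(\bb,\bv)+C\sqrt{g(\bb,\bv)}\,|\bv-\bv'|+C|\bv-\bv'|^2+C|\bb-\bb'|\le C\delta .
\]
By \eqref{eq:chart}, $\Reg_N(\hat\nu_n)\le C\delta$.
\end{proof}

\section{Proofs of Proposition~\ref{prop:zero} and Theorem~\ref{thm:lower}}\label{app:lower}

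\subsection{Reduction to a linear system}

Take all inputs from one orthonormal set, with any two batches equal or disjoint. Multiply $\rho,s,\zeta$ and all labels by $\tau\in(0,1]$. Measure outputs in units of $\tau$ and losses in units of $\tau^2$, and denote the rescaled maps by $F^\tau_n,V^\tau_n$ and $F^\tau,V^\tau$. When $\rho=s=\zeta=0$, the weights never move and the limiting output is zero. By smoothness, the rescaled limiting outputs converge in $C^2$ on compact sets as $\tau\to0$. They converge to the derivative in $\tau$ at $\tau=0$ of the unscaled outputs.

By Proposition~\ref{prop:limit}, we may compute this derivative at finite width and then let $n\to\infty$. It involves only the initial kernels $\gamma_l\langle\nabla_lf(\xi),\nabla_lf(\xi')\rangle$. These converge to $\kappa_l\mathbf 1_{\xi=\xi'}$ with $\kappa_l>0$. Indeed, since $\tanh$ is odd, orthonormal inputs give independent and identically distributed centered Gaussian preactivations in every layer.

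To first order, the perturbation changes the batch outputs by $-bu_t$. The update then acts on them by \eqref{eq:linear} and leaves the outputs on other batches unchanged. With $p_l,q_l$ replaced by their limits,
\[
a=\eta\sum_l\kappa_l,\qquad b=\rho\,\frac{\sum_lq_l\kappa_l}{(\sum_lp_l\kappa_l)^{1/2}} .
\]
The initial output is $\kappa_{L+1}\zeta$ at $\xi_\star$ and zero at the other inputs. We call this the \emph{linear system} $(F^0,V^0)$, and use $a,b$ in place of $\eta,\rho$.

\begin{proof}[Proof of Proposition~\ref{prop:zero}]
Take $y_1=0$, $a\in[\frac12,1]$ and $b\in[1,2]$. Validate on $X_1$ with unit weights and rescaled labels $8e_1$. The initial output $f_0$ satisfies $\sqrt Nf_0(X_1)\Rightarrow\mathcal N(0,\kappa_{L+1}\mathrm{Id})$. So $s_1\to0$ in probability, and $u_1$ converges in law to the uniform distribution on the sphere.

Fix a small $\tau$. With probability tending to one, the rescaled loss is uniformly within $\frac14$ of $\frac12|xu_1-8e_1|^2$, where $x=ab\in[\frac12,2]$. If $x\le\frac54$ and $\langle u_1,e_1\rangle\ge\frac12$, moving to $x=2$ lowers this function by at least $\frac32$. If $x\ge\frac54$ and $\langle u_1,e_1\rangle\le-\frac12$, moving to $x=\frac12$ does the same. Both events for $u_1$ have positive limiting probability and are independent of $\hat\nu$.
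\end{proof}

\subsection{The construction}

Take disjoint batches $X^0,\dots,X^k$, and let $\xi_\star$ be the $m$-th input of $X^0$. Training has $k+1$ rounds. Round $i\le k$ consists of an \emph{auxiliary} step on $X^i$ followed by a \emph{main} step on $X^0$. Round $k+1$ has only a main step. Round $i$ uses the rate $a_i$, where $a_1=a_2$ and $a_{k+1}=a_k$. Thus $\nu=(a_2,\dots,a_k,b)$. Let $H\subset[0,\infty)^k$ be any compact box whose interior contains $\nu^*=(\frac12,\dots,\frac12,1)$.

From now on, $s_i,u_i,y_i$ refer to main step $i$, and $f_i$ is the output on $X^0$ after that step. In the linear system,
\begin{equation}\label{eq:main}
y_i=f_{i-1}+s_iu_i,\qquad f_i=f_{i-1}+a_i(s_i+b)u_i,\qquad f_0=\kappa_{L+1}\zeta e_m .
\end{equation}
Define the main labels by inserting $\zeta=0$, $\nu=\nu^*$ and
\[
(s_i^*,u_i^*)=\begin{cases}(3,e_1)&i=1,\\(2,e_i)&2\le i\le m,\\(0,e_1)&m<i\le k,\\(0,-e_1)&i=k+1.\end{cases}
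\]
Give auxiliary step $1$ the labels $3e_1$ and the other auxiliary steps the labels $2e_1$. In the rest of this appendix, $M$ is the solution set of the linear system with these labels and $\zeta=0$. The values above define a point $\pi^*\in M$ with $J=k-m+1$ singular steps.

On $M$, the final output on $X^i$ is $A_i(\nu)e_1$, where $A_1=a_1(3+b)$ and $A_i=a_i(2+b)$ for $2\le i\le k$. Since $A_1-A_2=a_1$, the map $A=(A_1,\dots,A_k)$ has an invertible derivative at $\nu^*$, and it takes the value $A^*=A(\nu^*)$ only at $\nu^*$.

\begin{lemma}[\textbf{Local coordinates}]\label{lem:coords}
Put $\bs=(s_{m+1},\dots,s_{k+1})$. At $\pi^*$, the Jacobian of $Y$ in the variables other than $(\bs,u_{k+1})$ is invertible. Thus $(\bs,u_{k+1})$, with $\bs\ge0$, are coordinates on $M$ near $\pi^*$. In these coordinates, $\partial\nu/\partial\bs$ is injective at $\pi^*$.
\end{lemma}

\begin{proof}
There are $k+mT-J-(m-1)=mT$ other variables, so the Jacobian is square. Consider a variation at $\pi^*$ that fixes the labels, and put $\ell_i=(s_i^*+1)\,da_i+\frac12db$ for $i\le k$. Since $a_1=a_2$ and $s_1^*\ne s_2^*$, the equations $\ell_1=\dots=\ell_k=0$ force $d\nu=0$.

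For $i\le m$, differentiating \eqref{eq:main} gives $df_i=\Lambda_i\,df_{i-1}+\ell_ie_i$. The matrix $\Lambda_i$ is diagonal, with $i$-th entry $\frac12$ and other entries $(s_i^*-1)/(2s_i^*)>0$. Hence
\begin{equation}\label{eq:first}
df_m=\Lambda\,df_0+\sum_{i\le m}c_i\ell_ie_i,
\end{equation}
where $\Lambda$ is positive diagonal and all $c_i>0$. For $i>m$ we have $df_{i-1}=-u_i^*\,ds_i$, and for $m<i\le k$,
\begin{equation}\label{eq:later}
df_i-df_{i-1}=(\ell_i+\tfrac12ds_i)e_1+\tfrac12du_i,\qquad du_i\perp e_1 .
\end{equation}
In this lemma $df_0=0$. If $d\bs=0$, then $df_m=\dots=df_k=0$. By \eqref{eq:first} and \eqref{eq:later}, all $\ell_i$ vanish, as do $du_{m+1},\dots,du_k$. So $d\nu=0$, and the variables of the nonsingular steps do not vary either. This proves invertibility.

If instead $d\nu=0$, then $df_m=0$ and hence $ds_{m+1}=0$. Suppose $df_{i-1}=0$ and $ds_i=0$ for some $m<i\le k$. Then \eqref{eq:later} gives $-u_{i+1}^*ds_{i+1}=df_i=\frac12du_i$. The left side is parallel to $e_1$ and the right side is orthogonal to it, so both vanish. By induction, $d\bs=0$.
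\end{proof}

\textbf{The validation set.} Let $V_{\rm main}=\frac12|f_{k+1}-y_{k+1}+e_1|^2$. Since $\partial A/\partial\bs$ is injective, there is a $\mathbf g\in\R^k$ such that every partial derivative of $\bar V=V_{\rm main}+\langle\mathbf g,A\rangle$ with respect to $\bs$ equals $1$ at $\pi^*$. Validate on $X^0$ with weight $1$ and labels $y_{k+1}-e_1$. Validate on $X^i$, $i\ge1$, with weight $\lambda$ and labels $(A_i^*-\mathbf g_i/\lambda)e_1$. On $M$ this gives
\[
V^0=\bar V+\tfrac\lambda2|A-A^*|^2+\text{const}.
\]

\begin{lemma}[\textbf{The optimum is singular}]\label{lem:opt}
For large $\lambda$, the point $\pi^*$ is the unique minimizer of $V^0$ on $M$. At $\pi^*$ all derivatives of $V^0$ with respect to $\bs$ equal $1$, and the restriction to $\bs=0$ has a nondegenerate minimum.
\end{lemma}

\begin{proof}
When $s_{k+1}=0$, the map $Y$ does not depend on $u_{k+1}$. So near $\pi^*$, on $\bs=0$, we have $\nu=\nu^*$ and $\bar V=\frac12\langle e_1,u_{k+1}\rangle+\text{const}$. With the choice of $\mathbf g$, this gives the local statements. It also shows that $\pi^*$ is a strict local minimizer of $\bar V$ on $M$.

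Consider any point of $M$ with $\nu=\nu^*$. There $s_{m+1}=0$, and \eqref{eq:main} gives
\[
f_i=y_i+\tfrac12(1-s_i)u_i\quad(i>m),\qquad s_{i+1}u_{i+1}=\tfrac12e_1-\tfrac12(1-s_i)u_i\quad(m<i\le k).
\]
By induction, $s_i\in[0,1]$ for $i>m$. Moreover, $s_{i+1}=0$ forces $s_i=0$ and $u_i=e_1$. Hence $V_{\rm main}=\frac12|e_1+\frac12(1-s_{k+1})u_{k+1}|^2\ge\frac18$, with equality only at $\pi^*$.

The set $\{\pi\in M:\bar V(\pi)\le\bar V(\pi^*)\}\setminus\{\pi^*\}$ is therefore compact and contains no point with $A=A^*$. On it, $|A-A^*|$ is bounded below. Any sufficiently large $\lambda$ now makes $\pi^*$ the unique minimizer.
\end{proof}

Fix such a $\lambda$. Call $(F',V',y')$ an \emph{$\epsilon$-close system} if $F'$ is triangular, $(F',V')$ is within $\epsilon$ of $(F^0,V^0)$ in $C^2$, and $y'$ is within $\epsilon$ of the training labels above. Its solution set, runs and regret are defined as before and depend on $\zeta$.

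\begin{lemma}[\textbf{Persistence}]\label{lem:persist}
For every neighborhood $U$ of $\pi^*$ there are $\epsilon,c,C>0$ such that the following holds for every $\epsilon$-close system and every $|\zeta|\le\epsilon$. There are points $\nu^\circ$ and $u^\circ$ such that each run with regret $r\le c$ lies in $U$ and satisfies
\begin{equation}\label{eq:growth}
|\bs|+|\nu-\nu^\circ|+|u_{k+1}-u^\circ|^2\le Cr .
\end{equation}
The point $u^\circ$ is $C$-Lipschitz in $\zeta$. The point $\nu^\circ$ lies in the interior of $H$ and is $C$-Lipschitz in $F'$ for the uniform norm.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:coords} and the implicit function theorem, $(\bs,u_{k+1})$ remain coordinates on the solution set in a fixed small neighborhood of $\pi^*$ inside $U$. The other variables are $C^2$ functions of $(\bs,u_{k+1},\zeta)$. They are $C^2$-close to those of the linear system, and their values are Lipschitz in $F'$. By triangularity, the value $\nu^\circ$ of $\nu$ at $\bs=0$ does not depend on $u_{k+1}$. Hence $|\nu-\nu^\circ|\le C|\bs|$.

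By Lemma~\ref{lem:opt}, we may assume that all derivatives of $V'$ with respect to $\bs$ are at least $\frac12$ on this neighborhood. The restriction of $V'$ to $\bs=0$ has a nondegenerate minimizer $u^\circ$, which is Lipschitz in $\zeta$ by the implicit function theorem. For $m=1$, simply $u^\circ=-1$. This gives \eqref{eq:growth}, with $r$ the excess of $V'$ over its value at $(0,u^\circ)$.

By compactness and the uniqueness in Lemma~\ref{lem:opt}, the excess is bounded below by a positive constant outside the neighborhood, once $\epsilon$ is small. Finally, the points of the neighborhood with all entries of $\bs$ positive are runs, and they approach $(0,u^\circ)$. The excess of a run is therefore its regret.
\end{proof}

Given $U$, choose $\tau$ and a neighborhood of the constructed training and validation labels so small that the limit $(F^\tau,V^\tau)$ forms an $\epsilon/2$-close system. This neighborhood, scaled by $\tau$, is the open set in Theorem~\ref{thm:lower}. By Proposition~\ref{prop:limit}, the finite networks form $\epsilon$-close systems with probability tending to one. Below we require $U$, then $\epsilon$, then $\tau$ to be sufficiently small. All three are fixed before the widths grow.

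\subsection{Proof of Theorem~\ref{thm:lower}(a) and (b)}

Let $\nu_\infty$ be the point $\nu^\circ$ of $(F^\tau,V^\tau)$. The corresponding point of the proxy is within $\OP(n^{-1/2})$ of it, and \eqref{eq:growth} gives (a).

For (b), choose $B$ such that, with probability at least $1-\beta/2$, both $F_n$ and $F_N$ are within $Bn^{-1/2}$ of $F$ in $C^1$. We measure this in the original units, on one compact set that serves for all $\tau\in[0,1]$. Thus $B$ does not depend on $U$ or $\tau$.

Put $\upsilon=1/(\tau\sqrt n)$. Let $\tau\chi_t$ be the target's initial output on $X_t$ minus the proxy's, so that $|\chi_t|\le2B\upsilon$. Write $\chi$ for its value on $X^0$. At $\rho=s=0$, the error $F_{n,t}-F_t$ is exactly the proxy's initial output, and likewise for the target. The $C^1$ bound therefore gives, for all $\pi,\pi'$ in our compact set,
\begin{equation}\label{eq:noise}
F^\tau_{N,t}(\pi')-F^\tau_{n,t}(\pi)=F^\tau_t(\pi')-F^\tau_t(\pi)+\chi_t+O(\tau\upsilon).
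\end{equation}

Suppose some $\nu\in H_n$ has rescaled target regret below the constant $c$ of Lemma~\ref{lem:persist}. Then the proxy's run $\pi$ and the target's run $\pi'$ both lie in $U$, and the proxy has $|\bs|=o(\upsilon)$. Write $\Delta$ for the target's value minus the proxy's. Let $\iota$ denote a bound that can be made arbitrarily small by taking $U$, then $\tau$, then $1/n$ small. Both runs have the same labels, so \eqref{eq:noise} gives at every step $t$, auxiliary or main,
\[
\Delta(s_tu_t)=-\chi_t-dF^0_t(\pi^*)\,\Delta\pi+O\big(\iota\,(\upsilon+|\Delta\pi_{<t}|)\big).
\]
Here $\Delta\pi_{<t}$ collects the differences at earlier steps. Up to the error term, these are the linearized equations of Lemma~\ref{lem:coords} with $d\nu=0$ and $df_0=\chi$.

Let $m\ge2$. All steps before main step $m+1$ are nonsingular, so their differences are $O(\upsilon)$ by induction. Then \eqref{eq:first} yields
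\[
s'_{m+1}u'_{m+1}=-\Lambda\chi+O(\iota\upsilon).
\]
Since $\pi'\in U$, the vector $u'_{m+1}$ is within $\iota$ of $\pm e_1$. Taking the $m$-th coordinate gives $|\langle\chi,e_m\rangle|=O(\iota\upsilon)$.

Let $m=1$. All directions are constant on $U$, so the differences are $O(\upsilon)$ at every step. Each main step halves $df$, and we obtain
\[
s'_iu_i^*=-2^{1-i}\chi+O(\iota\upsilon)\qquad(2\le i\le k+1).
\]
Now $s'_k,s'_{k+1}\ge0$, while $u_k^*=1$ and $u^*_{k+1}=-1$. Again $|\langle\chi,e_m\rangle|=O(\iota\upsilon)$.

Condition on everything except the proxy's initial output weights. Then $\langle\chi,e_m\rangle/\upsilon$ is Gaussian with variance $|x^L(\xi_\star)|^2/n$, which converges to $\kappa_{L+1}>0$. The bound just obtained thus has probability $O(\iota)+o(1)$, uniformly in $N\ge n$. We make this smaller than $\beta/2$, which proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:lower}(c)}

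We first show that a fixed $\nu$ can have small regret only for a very short range of shifts $\zeta$.

\begin{lemma}[\textbf{Amplification}]\label{lem:amplify}
There are $\epsilon,\delta_0,C>0$ with the following property. Suppose that in an $\epsilon$-close system, the same $\nu$ has regret at most $\delta\le\delta_0$ for two shifts $\zeta,\zeta'\in[-\epsilon,\epsilon]$. Then $|\zeta-\zeta'|\le C\delta^{1/(2\alpha)}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:persist}, both runs lie in a small neighborhood $U$ and have $|\bs|\le C\delta$. Near $\pi^*$, the variables of a nonsingular step are $C^2$ functions of earlier variables. Eliminating them leaves the equations
\[
s_iu_i=\Gamma_i\big(\zeta,\nu,(s_j,u_j)_{m<j<i}\big)\qquad(m<i\le k+1).
\]
For small $U$ and $\epsilon$, the derivatives of $\Gamma_i$ are as close as we wish to those of the linear system at $\pi^*$. There, \eqref{eq:first} shows that $\partial_\zeta\Gamma_{m+1}$ is a nonzero multiple of $e_m$. For $i>m+1$, \eqref{eq:main} shows that $\partial_{u_{i-1}}\Gamma_i=-\frac12\mathrm{Id}$ on $e_1^\perp$.

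Write $\Delta$ for the difference between the two runs. If $m=1$, then $c|\Delta\zeta|\le|\Delta\Gamma_2|\le C\delta$, as claimed.

Let $m\ge2$. Put $d_m=|\Delta\zeta|$ and $d_i=|\Delta u_i|$ for $i>m$. Since $|\Delta s_i|\le|\Delta\Gamma_i|$, induction gives $|\Delta s_i|\le C\sum_{m\le j<i}d_j$. Let $P_i$ be the orthogonal projection onto $(u_i')^\perp$. It is close to the projection onto $e_1^\perp$. The derivative formulas, with the bound on the $\Delta s_j$, give
\[
C\delta\,d_i\ \ge\ |P_i\Delta(s_iu_i)|\ =\ |P_i\Delta\Gamma_i|\ \ge\ c\,d_{i-1}-C\sum_{m\le j<i-1}d_j .
\]
For $i=m+1$ we used $e_m\perp e_1$. For $i>m+1$ we used that $\Delta u_{i-1}$ is nearly orthogonal to $e_1$.

For small $\delta$, induction on $i$ shows that the subtracted sum is at most $c\,d_{i-1}/2$, and hence that $d_i\ge c'd_{i-1}/\delta$. Thus $d_{k+1}\ge(c'/\delta)^Jd_m$. On the other hand, \eqref{eq:growth} and the Lipschitz bound on $u^\circ$ give $d_{k+1}\le C\sqrt\delta+Cd_m$. Together these imply $d_m\le C\delta^{J+1/2}$, and $J+\frac12=1/(2\alpha)$.
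\end{proof}

Fix an integer $K\ge6/\beta^2$, and put $\zeta_r=r/(K\sqrt N)$ for $r=1,\dots,K$. Let $\delta=cN^{-\alpha}$, with $c$ so small that the bound in Lemma~\ref{lem:amplify} is less than $1/(K\sqrt N)$. Fix $\nu\in H$, and let $\mathcal B$ be the set of initializations for which $\nu$ has rescaled regret at most $\delta$. Let $\Prob_r$ be the law of the initialization shifted by $\zeta_r$.

With probability tending to one, the target forms an $\epsilon$-close system. This event does not depend on $\nu$. On it, at most one of the $K$ shifted initializations lies in $\mathcal B$. So for large $N$ we have $\sum_r\Prob_r(\mathcal B)\le2$, and some $r$ has $\Prob_r(\mathcal B)\le2/K$.

Given the other layers, $NW^{L+1}$ is a standard Gaussian vector. Under $\Prob_r$ its mean is $\tau\zeta_rx^L(\xi_\star)$, which has norm at most $1$ because $|\tanh|\le1$. Hence $\E_r[(d\Prob/d\Prob_r)^2]\le\exp(1)<3$. By the Cauchy--Schwarz inequality,
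\[
\Prob(\mathcal B)\le\sqrt{3\,\Prob_r(\mathcal B)}\le\sqrt{6/K}\le\beta .
\]
This bound is uniform in $\nu$. Conditioning on an independent $\hat\nu$ and returning to the original units proves (c). \qed

\end{document}
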